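# Causal Inference with the Napkin Graph under Unknown Mismeasurement and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Napkin graph identifies the average treatment effect through a ratio of two g-formulas. To evaluate this ratio, one must know which covariate is the trapdoor variable, measure both covariates exactly, and have a representative sample. We show that the Verma constraint of the graph can replace all three requirements at once. Suppose that the covariates are seen only through a noisy record $V$, produced by an unknown injective error mechanism, in a sample selected on the covariates with unknown probabilities. If some transformation of the control outcomes makes the outcome mean independent of $V$, then the common mean is the population mean under treatment. For categorical covariates and positive mechanisms, this observable condition is also necessary for identification. We find the exact number of outcome levels at which it becomes generic, which is three for binary covariates. We then drop the Napkin graph itself. In every hidden-variable graph with pre-treatment covariates of at least three levels, and with sufficiently rich hidden variables and outcome, the same equation generically returns the true effect or no answer. A graphical criterion says which. The effect can be estimated by two-stage least squares, and for a binary trapdoor variable we derive and attain the semiparametric efficiency bound.

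## 1 Introduction

Complete algorithms decide whether a causal effect is identified in a directed acyclic graph (DAG) with hidden variables (Shpitser and Pearl, 2006). The formulas they return take as input the population law of correctly measured and correctly labeled variables. When that law is unavailable, the usual remedies need further information. A mismeasured confounder can be handled with a known error mechanism or with two proxies (Kuroki and Pearl, 2014; Miao et al., 2018), or with one proxy that is independent of treatment given a potential outcome (Park et al., 2024). Selection bias can be removed if the selection indicator is suitably placed in the graph or if external data are available (Bareinboim and Tian, 2015; Correa et al., 2019).

The *Napkin graph* (Pearl and Mackenzie, 2018) appears to offer none of these remedies. It has a treatment $X$, an outcome $Y$, covariates $W,Z$, hidden variables $U_1,U_2$, and the edges

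$$W\to Z\to X\to Y,\qquad W\leftarrow U_1\to X,\qquad W\leftarrow U_2\to Y .$$

Its identification formula averages over the population law of $W$ and holds $Z$ at a fixed value. That value does not matter, which is a *Verma constraint* on the observed law and the reason Helske et al. (2021) call $Z$ a *trapdoor variable*.

Guo et al. (2025) developed doubly robust estimators for this graph and used a mean-scale version of the constraint to reduce their variance. Nabi et al. (2026) and Wei (2026) studied efficiency under distributional Verma constraints, and Tikka (2026) characterized the graphs in which the Napkin formula is valid. These works take $W$ and $Z$ as observed, with known roles. In the application of Helske et al. (2021) and Guo et al. (2025), however, $W$ is a three-level rating of socioeconomic status and $Z$ is a school grade, both recorded in a cohort followed for three decades. Errors and selective participation are plausible in such data. We therefore ask whether the over-identification that has been spent on variance can instead be spent on imperfect covariates. *Is the effect still identified if $W$ and $Z$ are mismeasured in an unknown way, sampled with unknown bias, and not even distinguished from one another?*

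It is, under a condition on the observed law. Let $V$ be the recorded covariate. We look for a function $g$ and a number $t$ such that

$$E\{XY+(1-X)g(Y)\mid V\}=t,$$

and we show that $t$ must be the population mean of the potential outcome $Y^1$.

This equation has relatives in the instrumental variable (IV) literature. Under rank invariance, the map from $Y^0$ to $Y^1$ solves it for a valid instrument (Chernozhukov and Hansen, 2005; Vuong and Xu, 2017). Chen et al. (2025) use a related equation whose unknown function does not involve the outcome. Signed combinations of outcome distributions, which appear in our dual formula, go back at least to Imbens and Rubin (1997). Here, by contrast, $V$ is an invalid instrument, because it shares a hidden cause with $Y$, and no rank assumption is made. The work closest in spirit is Evans and Didelez (2015), who use independence constraints to recover generically from selection among exactly measured discrete variables.

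We make three contributions. *First*, we solve the identification problem for categorical covariates and positive mechanisms. The equation is solvable if and only if the counterfactual mean is identified, and this is generic if and only if the outcome has enough levels, with an exact threshold. *Second*, we determine what the equation returns in every hidden-variable DAG with pre-treatment covariates of at least three levels. Generically it never returns a unique wrong value. Earlier rules that certify an effect without the graph use conditional independences among exactly measured variables (Cooper, 1997; Entner et al., 2013), and the Napkin graph has none. Bhattacharya and Nabi (2022) use a Verma constraint to test the front-door model, with the variables and their roles given. *Third*, we give a closed-form estimator and, for a binary trapdoor variable, an efficient one.

Section 2 treats identification in the Napkin graph and Section 3 treats unknown graphs. Section 4 develops estimation and efficiency theory, Section 5 works through an example, and Section 6 discusses limitations. The Appendix contains the proofs.

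## 2 Target parameter and identification

A *Napkin model* consists of independent variables $U_1,U_2$, with unrestricted state spaces, and mechanisms $p(w\mid u_1,u_2)$, $f(z\mid w)$, $p(x\mid z,u_1)$ and $P(dy\mid x,u_2)$. The treatment is binary and the outcome is real. Let $\nu_x$ be the population law of $Y^x$, and assume that it has a finite mean $\psi_x$. The average treatment effect (ATE) is $\psi_1-\psi_0$.

Let $a_x(z)$ be the probability of $X=x$ when $Z$ is set to $z$. Since $U_1$ and $U_2$ are independent, the population law satisfies

$$\int P(X=x,\,Y\in dy\mid z,w)\,p(w)\,dw=a_x(z)\,\nu_x(dy). \tag{1}$$

This identity contains both the Napkin formula and the Verma constraint.

A unit enters the sample with probability $s(W,Z)$. Its record $V$ is then drawn from a kernel $p(v\mid w,z)$, independently of everything else. Both $s$ and this kernel are unknown. The record may consist of misclassified versions of $W$ and $Z$ with dependent errors, or it may be a single variable in which the two cannot be told apart.

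We observe $O=(V,X,Y)$. From now on $P$ and $E$ refer to the sample, whereas $\psi_x$ remains a population quantity. We assume:

(i) *Positivity:* $f(z\mid w)>0$ and $s(w,z)>0$ for all $z,w$.

(ii) *Completeness:* if $\varphi$ is integrable and $E\{\varphi(W,Z)\mid V\}=0$, then $\varphi(W,Z)=0$ almost surely. For categorical variables, this says that the matrix $p(v\mid w,z)$ has full column rank.

(iii) *Relevance:* $a_1(z)$ is not almost everywhere constant.

### 2.1 The bridge equation

For a function $g$, define the imputed outcome

$$\tilde Y_x(g)=\mathbb I(X=x)\,Y+\mathbb I(X\ne x)\,g(Y).$$

Borrowing a term from proximal inference (Cui et al., 2024), we call $g$ a *bridge* for $x$ if, for some number $t$,

$$E\{\tilde Y_x(g)\mid V\}=t\quad\text{almost surely}. \tag{2}$$

Let $\Psi_x$ be the set of $t$ for which (2) has a bounded solution $g$. This set depends only on the law of $O$.

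**Theorem 1.** *In a Napkin model satisfying (i)–(iii), $\Psi_x\subseteq\{\psi_x\}$.*

The covariates in Theorem 1 may be discrete or continuous, and their state spaces need not be known.

### 2.2 When a bridge exists

From here on, $W,Z,V$ have finitely many levels $n_W,n_Z,n_V\ge2$, each of positive probability. Put

$$r=n_Z(n_W-1)+1 .$$

For a function $h$ of $V$, define the signed measure

$$\mu_h(\cdot)=E[h(V)\,\mathbb I\{(X,Y)\in\cdot\}].$$

Let $\mathcal S$ be the vector space of these measures, and let $\mathcal S_x$ be the subspace of those carried by the arm $\{X=x\}$. We call $h$ *annihilating for $x$* if $\mu_h\in\mathcal S_x$, that is, if $E\{h(V)\mid X,Y\}=0$ on $\{X\neq x\}$. The *rank of an arm* is the dimension of the space of restrictions of elements of $\mathcal S$ to that arm. Finally, let $L_x=\delta_x\otimes\nu_x$ be the population law of $(X,Y)$ when $X$ is set to $x$.

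**Lemma 2.**

*(a) For any law with finite $V$ and integrable $Y$, $t\in\Psi_x$ if and only if $\int(y-t)\,d\mu=0$ for all $\mu\in\mathcal S_x$.*

*(b) In a Napkin model satisfying (i)–(iii), $\mathcal S$ is spanned by the laws of $(X,Y)$ given $(W,Z)=(w,z)$, and it contains $L_0$ and $L_1$. Each arm has rank at most $r$. If arm $1-x$ has rank $r$, then $\mathcal S_x=\mathbb RL_x$ and $\Psi_x=\{\psi_x\}$.*

The lemma gives the geometry behind the result. As $z$ varies, the laws (1) move along the line through $L_0$ and $L_1$. Each of them is a mixture of conditional laws, so the whole line lies in the span of those laws. Mismeasurement and selection change the conditional laws but preserve their span. The point $L_x$ is then found where the span meets the laws with $X=x$.

In particular, whenever a bridge exists,

$$\psi_x=E\{h(V)\,Y\}\quad\text{for every $h$ that is annihilating for $x$ and has }E\{h(V)\}=1, \tag{3}$$

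and at least one such $h$ exists.

For the converse, call a model *positive* if, for some $\epsilon>0$, the probabilities $p(w\mid u_1,u_2)$, $p(x\mid z,u_1)$ and $p(v\mid w,z)$ are at least $\epsilon$, and $P(dy\mid x,u_2)\ge\epsilon\,\nu_x(dy)$. A categorical model is positive whenever its probability tables have no zeros.

**Theorem 3.**

*(a) Let $P$ come from a positive Napkin model satisfying (i)–(iii), and suppose that $\Psi_x=\emptyset$. Then every number in an open interval around $\psi_x$ is the mean of $Y^x$ in some Napkin model that satisfies (i)–(iii), has the same $n_W,n_Z$, and generates $P$. These models can be given the original selection probabilities $s$, unless $P(Y\in\cdot\mid X=x')=\nu_{x'}$ for both values of $x'$.*

*(b) Let $Y$ take $n_Y\ge2$ values, and let $U_1,U_2$ have finitely many levels, at least $2^{n_Z}$ and $n_Y^2$ respectively. For Lebesgue-almost every choice of the population tables, and for all selection and error mechanisms satisfying (i)–(ii), $\Psi_x\neq\emptyset$ if and only if*

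$$n_Y\ \ge\ n_Z(n_W-1)+1 .$$

Theorems 1 and 3(a) show that (2) identifies $\psi_x$ in every positive model in which any method does. When the sample is confounded, knowing that there was no selection would not help.

For binary $W$ and $Z$, three outcome levels are generically enough and two are not. An outcome with few levels can be supplemented by auxiliary outcomes with the same parents. The proofs of Theorem 1 and Lemma 2 are unchanged if $g$ is a function of the whole outcome vector.

## 3 Identification under an unknown graph

Equation (2) does not mention $W$ or $Z$, so it can be applied without knowing that the Napkin graph is correct. By Lemma 2(a), $\Psi_x$ is a single point, the empty set, or $\mathbb R$. The last two cases visibly give no answer. We now ask whether a single point can be wrong.

Let $\mathcal G$ be any DAG whose observed vertices are $X$, $Y$ and a nonempty set $\mathcal C$ of covariates, and whose hidden vertices have no parents. Assume that $X\to Y$ is an edge and is the only edge out of $X$ or $Y$. All variables are categorical, $X$ is binary, and $\theta$ collects the probability tables. As before, selection depends only on the covariates and has positive probabilities, and $V$ is drawn from the covariates through a matrix of full column rank.

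A set $D$ of observed vertices is *connected* if it becomes a connected graph when vertices with a common hidden parent are joined. The *districts* of a set are its maximal connected subsets. We use two further pieces of notation:

- $J(D)$ is the set of covariates that lie in $D$ or have a child in $D$.
- $\operatorname{st}(D)$ is the set of covariates in $D$ that have no child in $D$.

A set $A\subseteq\mathcal C$ is *$D$-admissible* if $\operatorname{st}(D)\subseteq A\subseteq J(D)$. It is *admissible* if it is $D$-admissible for some connected $D\ni Y$. These are adapted from the parametrizable sets of Evans (2018). The empty set is always admissible, with $D=\{Y\}$.

Given $A\subseteq \mathcal C$, start from all observed vertices and repeatedly delete either a covariate outside $A$ that has no remaining child, or a district containing neither $X$ nor $Y$. The result $T_A$ does not depend on the order of deletion. Call $A$ *active* if it is not admissible and $A\subseteq J(T_A)$. Call an active set *clean* if $\{Y\}$ is a district of $T_A$ and $X$ is the only observed parent of $Y$.

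**Theorem 4.** *Let every covariate have at least three levels. There is a number $N$, depending only on $\mathcal G$ and these numbers of levels, with the following property. If $Y$ and each hidden variable have at least $N$ levels, then for Lebesgue-almost every $\theta$, all selection and error mechanisms as above, and $x=0,1$:*

*(a) if active sets exist and all are clean, then $\Psi_x=\{\psi_x\}$;*

*(b) if some active set is not clean, then $\Psi_x=\emptyset$;*

*(c) if no set is active, then $\Psi_x=\mathbb R$.*

*In particular, whenever (2) determines a unique number, that number is $\psi_x$. Parts (a) and (c) also hold with binary covariates.*

In the Napkin graph, the admissible sets are $\emptyset$, $\{W\}$ and $\{W,Z\}$. The set $\{Z\}$ has $T_{\{Z\}}=\{X,Y\}$ and is active and clean, so case (a) applies.

Now add any of the edges $W\to X$, $W\to Y$ or $Z\to Y$, or a hidden common cause of $X$ and $Y$, or one of $Z$ and another observed variable. Then $\{Z\}$ becomes admissible and case (c) applies. Each of these violations of the Napkin graph therefore generically leads to no answer.

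**Remark 5.** The three-level assumption cannot be dropped from (b). In the graph $Z\to B\to X\to Y$, $B\leftarrow U\to Y$ with binary $Z$, the set $\Psi_1$ is generically a single point different from $\psi_1$. See Appendix S4.

## 4 Estimation and inference

We return to the Napkin model under (i)–(iii) and observe $n$ independent copies of $O$. Let $I\in\mathbb R^{n_V}$ be the vector of indicators of the levels of $V$. We identify functions of $V$ with vectors in $\mathbb R^{n_V}$.

### 4.1 Estimating equation

Let $k$ be the rank of arm $1-x$. Take a bounded function $b(y)\in\mathbb R^k$ such that $E\{\mathbb I(X\ne x)\,I\,b(Y)^\top\}$ has rank $k$. Let $\hat\psi_x$ be the intercept in the two-stage least squares regression of $\mathbb I(X=x)Y$ on $\mathbb I(X\ne x)b(Y)$, with instruments $I$.

**Theorem 6.** *Suppose that $\Psi_x\ne\emptyset$ and $E(Y^2)<\infty$. There are a bridge $g_x=\beta^\top b$ and an annihilating $h_x$ of mean one such that*

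$$\hat\psi_x-\psi_x=\frac1n\sum_{i=1}^nh_x(V_i)\{\tilde Y_{x,i}(g_x)-\psi_x\}+o_P(n^{-1/2}).$$

*Moreover, for every $h$, every integrable $g$ and every $t$,*

$$t+E[h(V)\{\tilde Y_x(g)-t\}]-\psi_x=E\{(h-h_x)(V)\,\mathbb I(X\neq x)\,(g-g_x)(Y)\}+\{Eh(V)-1\}(\psi_x-t). \tag{4}$$

*Identity (4) holds with any bridge in place of $g_x$.*

For weights of mean one, the left side of (4) vanishes if either the weights or the bridge are correct. This product form of the bias is familiar from proximal inference (Cui et al., 2024).

### 4.2 Semiparametric efficiency

Let $n_Z=2$ and $n_V=2n_W$, so that the error matrix is square and $r=n_V-1$. Let $Y$ lie in a fixed bounded set. Consider the model $\mathcal M$ of all observed laws that come from such Napkin models, satisfy (i)–(iii), and have rank $r$ in both arms. In $\mathcal M$, the weights $h_0$ and $h_1$ are unique. Bridges are generally not unique, and the choice of bridge affects the variance.

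Write

$$\rho=h_{1-X}(V),\qquad \sigma^2=E(\rho^2\mid X,Y),\qquad \eta=E(I\mid X,Y).$$

For a function $\lambda$ of $V$, define

$$g_{x,\lambda}(y)=\psi_x+\frac{E\{(y-\psi_{1-x})\,h_0(V)h_1(V)+\lambda(V)\mid X=1-x,\,Y=y\}}{E\{h_x(V)^2\mid X=1-x,\,Y=y\}} .$$

Let $g_x^*=g_{x,\lambda_x}$, where

$$\lambda_x=(B_x+h_xh_x^\top)^{-1}c_x,\qquad B_x=E\{\mathbb I(X\ne x)\,\eta\eta^\top/\sigma^2\},\qquad c_x=-E[I\{\tilde Y_x(g_{x,0})-\psi_x\}].$$

To estimate $\psi_x$, we use cross-fitting (Chernozhukov et al., 2018) with three equal folds.

1. On the first fold, compute $\hat\psi_x$ and an estimate $\hat\eta$. Also compute the $\hat h_x$ that has empirical mean one and is empirically orthogonal to $\mathbb I(X\neq x)b(Y)$.
2. On the second fold, estimate $B_x$ and $c_x$ by plug-in averages. This gives $\hat g_x$.
3. On the third fold, average $\hat\psi_x+\hat h_x(V)\{\tilde Y_x(\hat g_x)-\hat\psi_x\}$.

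Let $\psi_x^+$ be the mean of the results over the three cyclic rotations of the folds.

**Theorem 7.** *Let $P\in\mathcal M$ come from a positive model.*

*(a) The orthocomplement of the tangent space of $\mathcal M$ at $P$ is*

$$\mathcal T^\perp=\{\rho\,u(X,Y):\ u\in L^2(P),\ E(u\mid V,X)=0\}.$$

*(b) The influence functions of the ATE are exactly*

$$\Phi(g_0,g_1)=h_1(V)\{\tilde Y_1(g_1)-\psi_1\}-h_0(V)\{\tilde Y_0(g_0)-\psi_0\},$$

*where $g_0,g_1$ range over square-integrable bridges. The efficient one is $\Phi(g_0^*,g_1^*)$.*

*(c) Suppose that $\hat\eta$ takes values in probability vectors with entries bounded away from zero, and that $\|\hat\eta-\eta\|_{L^2(P)}=o_P(1)$. Then $\psi_1^+-\psi_0^+$ is asymptotically linear with the efficient influence function.*

Bridges thus play the role that the indexing densities of $Z$ play in Guo et al. (2025). No convergence rate is required of $\hat\eta$.

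The projection in (b) is of the kind used for conditional moment restrictions (Chamberlain, 1987; Ai and Chen, 2012). The additional content of (a) is that the hidden-variable model has no first-order restrictions beyond $E(\rho\mid X,Y)=0$.

## 5 A numerical example

Let $U_1$ and $U_2$ be uniform on $\{0,1\}$ and $\{0,1,2\}$. Set

$$W=\mathbb I(U_1=U_2),\qquad p(X=1\mid z,u_1)=\frac{1+z+u_1}{4},\qquad Y=(1+X)U_2,$$

with binary $Z$ and any positive $f$. Then $\psi_1=2$. The table lists $16\,P(x,y\mid z,w)$, with columns indexed by $(x,y)$.

| $(z,w)$ | $(0,0)$ | $(0,1)$ | $(0,2)$ | $(1,0)$ | $(1,2)$ | $(1,4)$ |
|---|---|---|---|---|---|---|
| $(0,0)$ | 2 | 3 | 5 | 2 | 1 | 3 |
| $(1,0)$ | 1 | 2 | 3 | 3 | 2 | 5 |
| $(0,1)$ | 6 | 4 | 0 | 2 | 4 | 0 |
| $(1,1)$ | 4 | 2 | 0 | 4 | 6 | 0 |

Replace the control outcomes $0,1,2$ by $8,-6,4$. Every row then has mean $2$. Under any error and selection mechanisms, the law of $(X,Y)$ given $V$ is a mixture of the rows, so the same $g$ solves (2) with $t=2$. This bridge is not monotone and differs from the structural map $y\mapsto2y$.

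Dually, combine the four conditional laws with coefficients $(-6,10,-3,5)/6$. The control arm cancels, and what remains is the uniform law on $\{0,2,4\}$, which is $\nu_1$.

By comparison, suppose that the covariates are measured exactly but units with $W=1$ are sampled at twice the rate of the others. The Napkin formula then gives $11/6$ at $z=0$ and $9/5$ at $z=1$.

## 6 Discussion

The Verma constraint of the Napkin graph places the interventional laws inside a linear space that survives mismeasurement, relabeling and selection of the covariates. With a sufficiently rich outcome, this generically identifies the effect. The resulting equation is also generically safe when the graph is unknown, provided the covariates have at least three levels.

These guarantees are not uniform. If $p(w\mid u_1,u_2)$ is a sum of a function of $u_1$ and a function of $u_2$, each arm has rank at most $n_W<r$. The rank condition therefore rests on an interaction between the hidden causes of $W$, and estimates may be imprecise when that interaction is weak. We have not studied finite-sample behavior. Assumption (ii) also excludes records that merge levels of the covariates.

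Two problems remain open. Theorem 1 covers continuous covariates, but we have characterized the existence of bridges only for categorical ones. We have derived the efficiency bound only for a binary trapdoor variable and a square error matrix.

# Appendix: Proofs

## S1 Theorem 1: Identification

Let $(g,t)$ solve (2), and put $\varphi(w,z)=E\{\tilde Y_x(g)\mid w,z\}-t$. Since $V$ is independent of $(X,Y)$ given $(W,Z)$, we have $E\{\varphi(W,Z)\mid V\}=0$. By (i) and (ii), for almost every $z$ we have $\varphi(w,z)=0$ for $p(w)$-almost every $w$.

Selection does not change the law of $(X,Y)$ given $(W,Z)$. Integrating $\varphi$ against $p(w)$ and using (1) therefore gives

$$a_x(z)\,(\psi_x-t)+\{1-a_x(z)\}\Big(\int g\,d\nu_{1-x}-t\Big)=0$$

for almost every $z$. By (iii), this holds for two different values of $a_x(z)$. Hence $\psi_x-t=0$. ∎

## S2 Lemma 2: Duality and rank

**(a)** Equation (2) is solvable exactly when the vector $E[I\{\mathbb I(X=x)Y-t\}]$ lies in the subspace

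$$\{E[I\,\mathbb I(X\ne x)g(Y)]:\ g\text{ bounded}\}\subseteq\mathbb R^{n_V}.$$

The orthogonal complement of this subspace is the set of annihilating $h$. For such $h$, the inner product with the vector above is $\int(y-t)\,d\mu_h$.

**(b)** Define the *cell measures* $q_{zw}=p(w)\,P\{(X,Y)\in\cdot\mid z,w\}$, and let $P_v=P\{V=v,(X,Y)\in\cdot\}$. Then

$$P_v=\sum_{z,w}M(v;z,w)\,q_{zw},\qquad M(v;z,w)\propto p(v\mid w,z)\,s(w,z)\,f(z\mid w). \tag{S1}$$

The matrix $M$ has full column rank, so $\mathcal S$ is the span of the $q_{zw}$. Identity (1) reads

$$\sum_wq_{zw}=a_0(z)L_0+a_1(z)L_1. \tag{S2}$$

By (iii), $L_0,L_1\in\mathcal S$. Thus $\mathcal S$ is spanned by $L_0$, $L_1$ and the $r-1$ cell measures that remain after omitting one level of $W$. It follows that $\dim\mathcal S\le r+1$ and that each arm has rank at most $r$.

The space $\mathcal S_x$ is the kernel of restriction to arm $1-x$. If that arm has rank $r$, then $\dim\mathcal S_x\le1$, so $\mathcal S_x=\mathbb RL_x$. Part (a) gives $\Psi_x=\{\psi_x\}$. ∎

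## S3 Theorem 3: Necessity and the threshold

Fix a positive model satisfying (i)–(iii). Let $\mathbb B$ be the space of signed measures with a bounded density with respect to $L_0+L_1$, normed by the essential supremum of the absolute value of the density. By (S2), $\|q_{zw}\|\le1$, so $\mathcal S\subseteq\mathbb B$.

The first lemma shows that small perturbations respecting (S2) come from actual hidden-variable models.

**Lemma 8.** *There is $\delta>0$ with the following property. Let $q'_{zw}\in\mathbb B$ have total mass $p(w)$, and let $L'_x=\delta_x\otimes\nu_x'\in\mathbb B$ have total mass one. Suppose that $\|q'_{zw}-q_{zw}\|\le\delta$, $\|L_x'-L_x\|\le\delta$ and $\sum_wq'_{zw}=\sum_xa_x(z)L'_x$. Then some Napkin model has cell measures $q'_{zw}$ and interventional laws $\nu_x'$. Its hidden variables are an element of $\{0,1\}^{n_Z}$ and a pair of outcomes.*

*Proof.* In the given model, draw $\mathbf X=(X_z)_z$ with independent coordinates $X_z\sim p(\cdot\mid z,U_1)$ given $U_1$. Likewise draw $\mathbf Y=(Y_0,Y_1)$ with $Y_x\sim P(\cdot\mid x,U_2)$. The two vectors are independent, and their laws satisfy $\alpha(\mathbf x)\ge\epsilon^{n_Z}$ and $\beta\ge\epsilon\,\nu_0\otimes\nu_1$. The conditional law of $W$ has a version with $\kappa(w\mid\mathbf x,\mathbf y)\ge\epsilon$ everywhere. The cell measure $q_{zw}(x,dy)$ is the population probability of $\{X_z=x,\ Y_x\in dy,\ W=w\}$.

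We first correct the interventional laws. Put

$$\beta'=\beta+(\nu_0'-\nu_0)\otimes\nu_1+\nu_0\otimes(\nu_1'-\nu_1).$$

For small $\delta$, this is a probability measure with margins $\nu'_0,\nu_1'$, and $\beta'\ge(\epsilon-2\delta)\,\nu_0\otimes\nu_1$. Let $\Pi$ be the joint law built from $\alpha$, $\beta'$ and $\kappa$, and let $q''_{zw}$ be its cell measures. They satisfy $\|q''_{zw}-q_{zw}\|\le2\delta$ and $\sum_wq''_{zw}=\sum_xa_x(z)L_x'$, and their total masses do not depend on $z$.

We next correct the cell measures. Let $d_{zw}(x,y)$ be the density of $q'_{zw}-q''_{zw}$, chosen so that $|d_{zw}|\le3\delta$ and $\sum_wd_{zw}=0$ everywhere. Put $\bar d_{zw}(x)=\int d_{zw}(x,y)\,\nu_x(dy)$. The sum $m_w=\bar d_{zw}(0)+\bar d_{zw}(1)$ does not depend on $z$. Define

$$\Delta(\mathbf x,\mathbf y,w)=m_w+\sum_z(2x_z-1)\{2d_{zw}(1,y_1)-2d_{zw}(0,y_0)-\bar d_{zw}(1)+\bar d_{zw}(0)\}.$$

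Regard $\Delta$ as a density with respect to the product of the uniform law on $\{0,1\}^{n_Z}$, the law $\nu_0\otimes\nu_1$, and counting measure in $w$. It has three properties.

- Integrating it over $\{x_z=x\}$ and over $y_{1-x}$ gives $d_{zw}(x,y_x)$.
- Summing it over $w$ gives zero.
- It is uniformly $O(\delta)$, while $\Pi$ dominates a fixed positive multiple of the reference measure.

For small $\delta$, therefore, $\Pi+\Delta$ is a probability measure with cell measures $q'_{zw}$, under which $(\mathbf X,\mathbf Y)$ has the product law $\alpha\otimes\beta'$. Take $U_1=\mathbf X$ and $U_2=\mathbf Y$. Draw $W$ from its conditional law under $\Pi+\Delta$, draw $Z$ from $f$, and set $X=X_Z$ and $Y=Y_X$. ∎

**Lemma 9.** *There is $\delta>0$ with the following property. Let $\Gamma:\mathcal S\to\mathbb B$ be linear and preserve total mass, with $\|\Gamma\mu-\mu\|\le\delta\|\mu\|$ and with $\Gamma L_x$ carried by $\{X=x\}$ for both $x$. Let $\tilde P_v\in\mathcal S$ satisfy $\|\tilde P_v-P_v\|\le\delta$ and have total masses summing to one. Then $(\Gamma\tilde P_v)_v$ is the observed law of a Napkin model satisfying (i)–(iii), with interventional laws $\Gamma L_x$. If $\sum_v\tilde P_v=\sum_vP_v$, the selection probabilities can be kept.*

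*Proof.* Apply Lemma 8 to $q'_{zw}=\Gamma q_{zw}$ and $L'_x=\Gamma L_x$. Fix a linear right inverse $\iota$ of the map $c\mapsto\sum c_{zw}q_{zw}$ onto $\mathcal S$, and put

$$M'(v;\cdot)=M(v;\cdot)+\iota(\tilde P_v-P_v).$$

Then $\Gamma\tilde P_v=\sum M'(v;z,w)\,q'_{zw}$. For small $\delta$, the matrix $M'$ is positive and has full column rank.

Let $p'(v\mid w,z)$ be $M'$ with its columns normalized. Let $s'(w,z)$ be a small multiple of $\sum_vM'(v;z,w)/f(z\mid w)$. This realizes $M'$ in (S1). If $\sum_v\tilde P_v=\sum_vP_v$, the column sums of $M'$ and $M$ agree, so we may take $s'=s$. ∎

**Proof of Theorem 3(a).** Since $\psi_x\notin\Psi_x$, Lemma 2 gives $\mu\in\mathcal S_x$ with $\int(y-\psi_x)\,d\mu\ne0$. Subtracting a multiple of $L_x$ and rescaling, we obtain $\zeta\in\mathcal S_x$ with total mass zero and $\int y\,d\zeta=1$.

Choose a linear functional $\ell$ on $\mathcal S$ with $\ell(L_x)=1$ and $\ell(L_{1-x})=0$. For small $\tau$, the map

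$$\Gamma\mu=\mu+\tau\,\ell(\mu)\,\zeta$$

is a mass-preserving automorphism of $\mathcal S$. Apply Lemma 9 with $\tilde P_v=\Gamma^{-1}P_v$. The new model generates $P$, and its mean of $Y^x$ is $\psi_x+\tau$.

If $P(Y\in\cdot\mid X=x')\neq\nu_{x'}$ for some $x'$, then $\sum_vP_v$ lies outside the span of $L_0$ and $L_1$. We may then also require $\ell(\sum_vP_v)=0$. This gives $\sum_v\tilde P_v=\sum_vP_v$, so $s$ can be kept. ∎

**Proof of Theorem 3(b).** Relevance holds for almost every choice of tables. Consider two conditions on the span $\mathcal S$ of the cell measures.

1. Arm $1-x$ has rank $r$.
2. The map $\mathcal S\to\mathbb R^{n_Y+2}$ that records the restriction to arm $1-x$, the mass of arm $x$, and the integral of $y$ over arm $x$ is onto.

By Lemma 2, the first condition implies $\Psi_x\ne\emptyset$. The second gives an element of $\mathcal S_x$ with mass zero and nonzero integral of $y$, so it implies $\Psi_x=\emptyset$. Each condition says that some minor, a polynomial in the tables, is nonzero. Each therefore holds almost everywhere once it holds in one model.

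Start from a positive model in which $W$ and $Y$ are uniform and ignore their parents, and $X$ depends on $Z$ alone, with (iii) satisfied. Omit one level of $W$. To each of the other $r-1$ cell measures, add a small signed measure $\gamma_j$ that has mass zero in each arm. Compensate at the omitted level so that (S2) still holds. Lemma 8 realizes the result with $2^{n_Z}$ and $n_Y^2$ hidden levels, and the new $\mathcal S$ is spanned by $L_0,L_1,\gamma_1,\dots,\gamma_{r-1}$.

If $n_Y\ge r$, choose the $\gamma_j$ with linearly independent restrictions to arm $1-x$. The first condition follows.

If $n_Y\le r-1$, let $n_Y-1$ of the $\gamma_j$ form a basis of the mass-zero measures on arm $1-x$. Let another be carried by arm $x$ and have a nonzero integral of $y$. The second condition follows. ∎

## S4 Theorem 4: Arbitrary graphs

### Preliminaries

Let $c$ denote a value of the covariate vector, and let $p(c,x,y)$ be the population law. As in (S1), $\mathcal S$ is the span of the measures $p(c,\cdot,\cdot)$. Thus $\Psi_x$ does not depend on the selection and error mechanisms. Applying any linear functional in $c$ to $p(c,\cdot,\cdot)$ gives an element of $\mathcal S$.

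Write $\langle e,f\rangle=\sum_ce(c)f(c)$. For $A\subseteq\mathcal C$, let $H_A$ be the space of functions that depend only on the covariates in $A$ and sum to zero over each of them. The spaces $H_A$ are mutually orthogonal and together span all functions of $c$. Fix an orthogonal basis of each $H_A$ consisting of products of one-variable functions, with basis $\{1\}$ for $H_\emptyset$.

For a set $D$ of observed vertices, let $Q[D]$ be the product of the tables of the vertices in $D$, averaged over the hidden variables. It depends on $c$ only through $J(D)$, and it equals $p$ when $D$ contains all observed vertices. We use two rules of Tian and Pearl (2002), both immediate from this definition.

- If $a\in D$ has no child in $D$, summing $Q[D]$ over $a$ gives $Q[D\setminus\{a\}]$.
- $Q[D]$ is the product of $Q[D']$ over the districts $D'$ of $D$.

Consider a set containing $X$ and $Y$ in which every covariate outside $A$ has a child and every district meets $\{X,Y\}$. The deletions that define $T_A$ never remove a vertex of such a set, and they end at such a set. Hence $T_A$ is the largest one. In particular, it is independent of the order of deletion, and $T_\emptyset\subseteq T_A$.

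By the two rules, the deletions define a linear operator $R_A$ on functions of $c$ with

$$R_A\,p(\cdot,x,y)=Q[T_A](\cdot,x,y)\quad\text{for all }x,y.$$

This operator is composed of sums over covariates outside $A$ and divisions by functions $Q[D']$ with $D'\subseteq\mathcal C$. Its coefficients are rational in $\theta$ and do not involve the table of $Y$. When all its divisors are constant,

$$\langle f,R_A\,\cdot\rangle\ \text{ is a positive multiple of }\ \langle f,\cdot\rangle\quad\text{for }f\in H_A. \tag{S3}$$

All quantities below are rational in $\theta$ and are defined whenever the tables of the observed vertices are positive. To prove that one is nonzero almost everywhere, it suffices to find one such $\theta$ at which it is nonzero. The next lemma supplies these values. It is an exact version of the type of perturbation used by Evans (2018).

**Lemma 10.** *Let $a_*\in\{X,Y\}$. Let $D_*$ be a set of observed vertices containing $a_*$, with $Y\notin D_*$ if $a_*=X$. For $j=1,\dots,k$, suppose that:*

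- *$D_j$ is connected and $a_*\in D_j\subseteq D_*$;*
- *$f_j\in H_{A_j}$ is a product function, where $A_j$ is $D_j$-admissible;*
- *$\phi_j$ is a function of $a_*$ that sums to zero.*

*Then, for all small $\delta>0$, there are positive tables for the vertices of $D_*$ such that*

$$Q[D_*]\propto1+\sum_j\delta^{|D_j|}f_j\,\phi_j,$$

*and $Q[D']$ is constant for every $D'\subseteq D_*\setminus\{a_*\}$. The hidden variables need only carry $\sum_j(|D_j|-1)$ independent fair signs.*

*Proof.* We first write $f_j\phi_j=\prod_{a\in D_j}\phi_{ja}$, where $\phi_{ja}$ depends on $a$ and its observed parents and sums to zero over $a$. Let $f_{ja}$ be the factor of $f_j$ for $a\in A_j$, and put $f_{ja}=1$ otherwise.

Give $a_*$ the function $\phi_j$, and give each $a\in\operatorname{st}(D_j)$ the function $f_{ja}$. Every other $a\in D_j$ has a child in $D_j$. Give it a nowhere-zero function $u_a(a)$ that sums to zero, and multiply the function of one such child by $f_{ja}/u_a$. For each $a\in A_j\setminus D_j$, multiply the function of one of its children in $D_j$ by $f_{ja}$. Multiplication by a function of a parent preserves the zero sums, so this is the required factorization.

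Next choose a spanning tree of each $D_j$. For each tree edge, place an independent fair sign in a hidden parent shared by its ends. Let $\xi_{ja}$ be the product of the signs on the edges of tree $j$ at $a$. Let the table of $a$ be the uniform distribution multiplied by

$$1+\delta\sum_{j:\,a\in D_j}\xi_{ja}\,\phi_{ja}.$$

When a product of these tables is expanded, each vertex selects either the term $1$ or one index $j$. A term survives averaging only if, for every $j$, each edge of tree $j$ has both ends or neither end selecting $j$. The vertices selecting $j$ therefore form either the empty set or all of $D_j$. Since $a_*$ belongs to every $D_j$, at most one index is selected, and none is selected if $a_*$ is absent. ∎

We use the lemma with at most as many terms as there are values of $c$. Choose $N$ large enough for the hidden variables to carry the required signs and for $Y$ to admit that many linearly independent zero-sum functions.

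### Parts (a) and (c)

For a basis function $f\in H_A$, define

$$\zeta_f(x,y)=\langle f,R_A\,p(\cdot,x,y)\rangle=\langle f,Q[T_A](\cdot,x,y)\rangle .$$

We establish three facts.

*The $\zeta_f$ span $\mathcal S$ for almost every $\theta$.* By (S3), the functionals $\langle f,R_A\,\cdot\rangle$ form a basis of the dual space when all tables are uniform. They therefore do so almost everywhere.

*If $A$ is neither admissible nor active, then $\zeta_f=0$.* Some covariate in $A$ lies outside $J(T_A)$. The function $f$ sums to zero over this covariate, and $Q[T_A]$ does not depend on it.

*For almost every $\theta$, the $\zeta_f$ with admissible $A$ have linearly independent restrictions to either arm.* Apply Lemma 10 with $a_*=Y$ and with $D_*$ the set of all observed vertices. Let the $f_j$ be the basis functions of the nonempty admissible sets, and take linearly independent $\phi_j$. By (S3), $\zeta_{f_j}$ is a nonzero multiple of $\phi_j(y)$ on each arm, and $\zeta_1$ is a positive constant. These are linearly independent.

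If no set is active, the three facts give $\mathcal S_x=\{0\}$. Lemma 2(a) then proves (c).

Now suppose that active sets exist and all are clean. For an active $A$, let $D_X=T_A\setminus\{Y\}$, which is the district of $X$. Then

$$Q[T_A](c,\cdot,\cdot)=Q[D_X](c,0)\,L_0+Q[D_X](c,1)\,L_1\in\mathcal S .$$

The set $J(D_X)$ contains $A$ and so is nonempty. Apply Lemma 10 with $a_*=X$, $D_*=D_1=D_X$ and $A_1=J(D_X)$. At the resulting $\theta$, the ratio of the two coefficients depends on $c$. Hence it does so almost everywhere, and $L_0,L_1\in\mathcal S$.

The display also shows that $\zeta_f$ lies in the span of $L_0$ and $L_1$ for every active $A$. Since $T_\emptyset\subseteq T_A$, the same factorization applies to $T_\emptyset$, so $\zeta_1$ is a combination of $L_0$ and $L_1$ with positive coefficients.

Thus $\mathcal S$ is spanned by $L_x$ and the $\zeta_f$ with admissible $A$. The third fact gives $\mathcal S_x=\mathbb RL_x$, which proves (a). So far we have not used the three-level assumption.

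### Part (b)

Let $A$ be active and not clean. Let $D_X$ and $D_Y$ be the districts of $X$ and $Y$ in $T_A$. They are distinct, since otherwise $T_A$ would be connected and $A$ would be $T_A$-admissible. Write $J_X=J(D_X)$ and $J_Y=J(D_Y)$. Then

$$J_Y\ne\emptyset,\qquad \emptyset\neq A\subseteq J_X\cup J_Y,\qquad\operatorname{st}(D_Y)\subseteq A\cup J_X .$$

The last inclusion holds because a covariate in $\operatorname{st}(D_Y)\setminus A$ has a child in $T_A$, and that child must lie in $D_X$.

*Step 1: two sets of covariates.* If $J_X\not\subseteq J_Y$, put $F=J_Y$ and $G=J_X\cup J_Y$. If $J_X\subseteq J_Y$, put $F=A\cup J_X$ and $G=A$. In both cases:

- $F$ is $D_Y$-admissible;
- $G$ is not $D$-admissible for any connected $D$ with $Y\in D\subseteq D_Y$, and in particular $G\neq F$;
- $F\cap G\ne\emptyset$ and $F\triangle G\subseteq J_X\subseteq F\cup G$.

Let $\chi\in H_{J_X}$ be the product, over the covariates in $J_X$, of the function with values $(1,-1,0,\dots,0)$. The bilinear form $\langle e,\chi f\rangle$ on $H_G\times H_F$ is a tensor product of one-variable forms.

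- For a covariate in $(F\cap G)\setminus J_X$, the factor is the inner product on zero-sum functions.
- For a covariate in $F\cap G\cap J_X$, the factor is $e(1)f(1)-e(2)f(2)$ on zero-sum functions.
- Every other factor has rank one.

With at least three levels, the first two kinds of factor have rank at least two. Since $F\cap G\ne\emptyset$, there are basis functions $e_1,e_2\in H_G$ and $f_1,f_2\in H_F$ for which the matrix $\langle e_i,\chi f_j\rangle$ is nonsingular.

*Step 2: two elements of $\mathcal S_x$.* Starting from $D_Y$, repeatedly delete covariates outside $G$ that have no remaining child, and districts that do not contain $Y$. We end at a connected $D\ni Y$ with $\operatorname{st}(D)\subseteq G$. By Step 1, $G\not\subseteq J(D)$. If $R'$ is the corresponding operator, it follows that

$$\langle e_i,R'Q[D_Y]\rangle=\langle e_i,Q[D]\rangle=0 .$$

Define elements of $\mathcal S$ by

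$$\zeta^{(i)}(x',y)=\Big\langle e_i,\ R'\Big[\frac{R_A\,p(\cdot,x',y)}{Q[D_X](\cdot,1-x)}\Big]\Big\rangle,\qquad i=1,2.$$

Since $R_A\,p=Q[D_X]\,Q[D_Y]$, they vanish on arm $1-x$. On arm $x$ they equal

$$\langle e_i,R'[\omega\,Q[D_Y](\cdot,x,y)]\rangle,\qquad\text{where }\ \omega=\frac{Q[D_X](\cdot,x)}{Q[D_X](\cdot,1-x)} .$$

*Step 3: linear independence.* Apply Lemma 10 separately to the disjoint sets $D_X$ and $D_Y$. For arbitrarily small $\gamma>0$, we can arrange that

$$\omega=\frac{1+\gamma\chi}{1-\gamma\chi},\qquad Q[D_Y]\propto1+f_1\phi_1(y)+f_2\phi_2(y).$$

Here $\phi_1,\phi_2$ are small, linearly independent zero-sum functions, and all divisors in $R'$ are constant. By the argument for (S3), $\zeta^{(i)}(x,y)$ is then a positive multiple of

$$\langle e_i,\omega\rangle+\sum_{j=1}^2\langle e_i,\omega f_j\rangle\,\phi_j(y).$$

Because $H_G\perp H_F$, we have $\langle e_i,\omega f_j\rangle=2\gamma\langle e_i,\chi f_j\rangle+O(\gamma^2)$. This matrix is nonsingular for small $\gamma$. Hence $\zeta^{(1)}$ and $\zeta^{(2)}$ are linearly independent at this $\theta$, and therefore almost everywhere.

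*Step 4: an element with zero mass and nonzero mean.* Let $m_i$ be the total mass of $\zeta^{(i)}$. If $m_1$ vanishes identically in $\theta$, put $\zeta=\zeta^{(1)}$. Otherwise put $\zeta=m_2\zeta^{(1)}-m_1\zeta^{(2)}$. In either case, $\zeta\in\mathcal S_x$ has mass zero and is nonzero almost everywhere.

Fix a $\theta$ with positive tables and $\zeta\ne0$. Compose the table of $Y$ with a positive Markov kernel on the outcome values. The coefficients used to form $\zeta$ do not change, so $\zeta$ is replaced by its image under this kernel. The row means of the kernel can be varied independently in an open interval. We can therefore make $\int y\,d\zeta\neq0$.

This integral is rational in $\theta$, so it is nonzero almost everywhere. Lemma 2(a) gives $\Psi_x=\emptyset$. ∎

### Remark 5

In the graph of Remark 5, the admissible sets are $\emptyset$, $\{B\}$ and $\{B,Z\}$. Let $B$ have $n_B$ levels, and let $U$ and $Y$ have sufficiently many. The third fact in the proof of parts (a) and (c) shows that arm $0$ generically has rank at least $2n_B-1$. Hence $\dim\mathcal S_1\le1$.

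The weights $(2z-1)/\{p(z)\,p(X=0\mid b)\}$ cancel arm $0$. On arm $1$ they give $\sum_up(u)\,k(u)\,p(y\mid X=1,u)$, where

$$k(u)=\sum_b\frac{p(X=1\mid b)}{p(X=0\mid b)}\,\{p(b\mid Z=1,u)-p(b\mid Z=0,u)\}.$$

The population mean of $k(U)$ and its covariance with $Y^1$ are rational in $\theta$. Both are nonzero when the odds depend on $b$, $Z$ shifts $B$ toward higher odds at one value of $u$ only, and the mean of $Y^1$ is higher at that value. They are therefore nonzero almost everywhere. By Lemma 2(a), the only element of $\Psi_1$ is the $k(U)$-weighted mean of $Y^1$, which differs from $\psi_1$. ∎

## S5 Theorem 6: Asymptotic linearity

The columns of $E\{\mathbb I(X\ne x)\,I\,b^\top\}$ span the subspace in the proof of Lemma 2(a). Hence some $g_x=\beta^\top b$ is a bridge, and every $h$ orthogonal to these columns is annihilating.

Let $\mathsf G$ be the matrix formed by the column $E(I)$ followed by these $k$ columns. An annihilating $h$ of mean one exists, so $\mathsf G$ has rank $k+1$. With $\Sigma=E(II^\top)$, the error of two-stage least squares is

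$$(\mathsf G^\top\Sigma^{-1}\mathsf G)^{-1}\mathsf G^\top\Sigma^{-1}\,\frac1n\sum_iI_i\{\tilde Y_{x,i}(g_x)-\psi_x\}+o_P(n^{-1/2}).$$

The first row $h_x^\top$ of the leading matrix satisfies $h_x^\top\mathsf G=(1,0,\dots,0)$. Thus $h_x$ has mean one and is annihilating.

For any bridge $g_x$,

$$E\{h\tilde Y_x(g)\}=\psi_x\,Eh+E\{h\,\mathbb I(X\ne x)(g-g_x)\}.$$

In the last term, $h$ may be replaced by $h-h_x$, because $h_x$ is annihilating. Rearranging gives (4). ∎

## S6 Theorem 7: Tangent space and efficiency

Positivity implies that every entry of $\eta$ is at least $\epsilon$. Hence $\sigma^2$ is bounded above and away from zero. Let $\mathcal U$ be the space displayed in part (a). It is closed. Its elements with bounded $u$ are dense in it, because $E(u\mid V,X)=0$ imposes finitely many continuous linear constraints.

**Scores are orthogonal to $\mathcal U$.** Let $P_t$ be a regular submodel of $\mathcal M$ with score $S$. The weights $h_{x,t}$ solve the nonsingular square system $h_{x,t}^\top\mathsf G_t=(1,0,\dots,0)$, so they are differentiable at $t=0$.

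For bounded $u$ with $E(u\mid V,X)=0$, differentiate $E_t\{h_{x,t}(V)\,\mathbb I(X\ne x)\,u\}=0$. The term containing the derivative of $h_{x,t}$ vanishes. Summing over $x$ gives $E(\rho uS)=0$.

Similarly, let $g_x$ be a bounded bridge at $P$. By (3),

$$E_t[h_{x,t}(V)\{\tilde Y_x(g_x)-\psi_{x,t}\}]=0 .$$

On differentiating, the term containing the derivative of $h_{x,t}$ vanishes by (2). Thus $h_x(V)\{\tilde Y_x(g_x)-\psi_x\}$ is an influence function of $\psi_x$.

**Every direction orthogonal to $\mathcal U$ is tangent.** A mean-zero $S$ is orthogonal to $\mathcal U$ exactly when $E(\rho S\mid X,Y)$ is, on each arm, a linear combination of the entries of $\eta$. Equivalently, there are functions $k_0,k_1$ of $V$ such that

$$E\{h_x(V)S+k_x(V)\mid X,Y\}=0\quad\text{on }\{X\ne x\}. \tag{S4}$$

Bounded $S$ are dense among these. Indeed, the component $\rho\,E(\rho S\mid X,Y)/\sigma^2$ is already bounded, and the orthogonal projection that removes this component maps bounded mean-zero functions to bounded mean-zero functions.

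Fix a bounded mean-zero $S$ satisfying (S4). Adding a multiple of $h_x$ to $k_x$, we may assume that $E(h_xS+k_x)=0$. Since $\mu_{h_x}=L_x$, the weights $h_0,h_1$ are linearly independent. We can therefore choose a linear map $\mathsf K$ on functions of $V$ such that $\mathsf Kh_x=k_x$ and $E(hS+\mathsf Kh)=0$ for all $h$.

We have $\dim\mathcal S=r+1=n_V$, so $h\mapsto\mu_h$ is injective. Define

$$\Gamma_t\,\mu_h=E[\{h+t(hS+\mathsf Kh)\}\,\mathbb I\{(X,Y)\in\cdot\}].$$

This map preserves mass and is within $O(t)$ of the inclusion. By (S4), $\Gamma_tL_x$ is carried by arm $x$.

Let $1_v$ be the indicator of $V=v$. Take $\tilde P_{v}=\mu_h$ with $h=(\mathrm{id}+t\mathsf K)^{-1}1_v$. Then

$$\Gamma_t\tilde P_v=E[(1_v+t\,hS)\,\mathbb I\{(X,Y)\in\cdot\}].$$

Since $h=1_v+O(t)$ and the entries of $\eta$ are at least $\epsilon$, this measure has density $1+tS+O(t^2)$ with respect to $P_v$, uniformly. Rescale the $\tilde P_v$ by a common factor $1+O(t^2)$ so that their masses sum to one.

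By Lemma 9, the resulting laws come from Napkin models for small $t$. Their arms have rank at least $r$ by continuity and at most $r$ by Lemma 2. They form a submodel of $\mathcal M$ with score $S$, which proves (a).

**Influence functions.** The differences between bridges for $x$ are exactly the functions $u$ with $E\{\mathbb I(X\ne x)u(Y)\mid V\}=0$. Adding $\mathcal U$ to one $\Phi(g_0,g_1)$ therefore gives exactly the class in (b).

The symmetric matrix $B_x$ has kernel $\mathbb Rh_x$, and $h_x^\top c_x=0$ by (3). Hence $B_x\lambda_x=c_x$, which is the bridge equation for $g_x^*$. On arm $1-x$, the definition of $g_x^*$ gives

$$E\{\rho\,\Phi(g_0^*,g_1^*)\mid X,Y\}=(2x-1)\,E\{\lambda_x(V)\mid X,Y\}.$$

This is orthogonal to every $u$ with $E(u\mid V,X)=0$. Thus $\Phi(g_0^*,g_1^*)$ lies in the tangent space and is efficient.

**Attainment.** The estimates $\hat h_x$ and $\hat\psi_x$ are smooth functions of sample means of bounded variables, so their errors are $O_P(n^{-1/2})$.

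All denominators in the plug-in formulas are bounded away from zero with probability tending to one. Conditionally on the first fold, Chebyshev's inequality and the consistency of $\hat\eta$ give $\hat B_x\to B_x$ and $\hat c_x\to c_x$ in probability. Therefore $\hat\lambda_x\to\lambda_x$, and $\mathbb I(X\neq x)(\hat g_x-g_x^*)\to0$ in $L^2(P)$, both in probability.

Now condition on the first two folds. By (4) with $g_x=g_x^*$, the bias of the third-fold average is $O_P(n^{-1/2})\,o_P(1)$. By Chebyshev's inequality, its centered part differs from the third-fold average of $h_x(V)\{\tilde Y_x(g_x^*)-\psi_x\}$ by $o_P(n^{-1/2})$. Averaging over the three rotations and subtracting the expansions for $x=1$ and $x=0$ proves (c). ∎
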